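# Complexity of Facets in Abduction: The Full Boolean Trichotomy, and 1-Valid Languages and Cores over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abduction, a hypothesis is *relevant* if it belongs to a subset-minimal explanation, and a *facet* if it belongs to some but not all of them. Schmidt, Maizia, Lagerkvist and Fichte classified both decision problems over Post's lattice, except for two affine co-clones that they expected to be intractable. We show that both are tractable, which completes a trichotomy between P, NP-complete and $\Sigma_2^P$-complete. We then move to arbitrary finite domains with a distinguished value 1. We prove a dichotomy between P and NP-hard, with explicit criteria, for all finite languages that contain equality and the constant 1 and are 1-valid or cores. The main algorithm finds a matroid in the solution space whenever a certain hardness gadget is not definable.

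## 1 Introduction

Mira comes home and finds the stairwell lamp on. The lamp is lit exactly when its two switches agree, and the upper switch is coupled to the attic hatch. She can explain what she sees by assuming that both switches are up, or that the lower switch is up and the hatch is open. The lower switch occurs in both accounts. The other two assumptions can be used but also avoided, and such hypotheses are called *facets*.

Schmidt et al. (2025) introduced facets to propositional abduction. Their main result, Theorem 3.3, gives the complexity of recognising a facet for every Boolean co-clone except $\mathsf{IL}$ and $\mathsf{IL}_1$. These two consist of parity constraints such as Mira's. We settle them and study the same question over larger domains.

Our **main contributions** are as follows.

1. We complete the Boolean classification by placing $\mathsf{IL}$ and $\mathsf{IL}_1$ in P (Theorem 3.1). We also repair one step in the earlier hardness proofs.
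2. We determine the border between P and NP-hard for two classes of finite languages over any finite domain, assuming that equality and the constant 1 are available. Over the Boolean domain, every such language belongs to one of the classes.
   - (i) For *1-valid* languages, the problem is in P, NP-complete, or DP-hard (Theorem 4.2).
   - (ii) For *cores*, which include all languages with all constants, it is in P or NP-hard (Theorem 4.3).
3. All three theorems also hold for deciding relevance.

We do not classify non-Boolean languages outside these two classes.

**Related Works.** Relevance is NP-hard for definite Horn theories (Friedrich et al. 1990) and $\Sigma_2^P$-complete in general (Eiter and Gottlob 1995). Nordh and Zanuttini (2008) classified the existence of explanations over Boolean languages. Facets originate in answer-set programming (Alrabbaa et al. 2018). The closest work is that of Schmidt et al. (2025), whose algorithm for implications underlies our treatment of "prime" values. The same authors (2026) later classified a different problem, on representative sets of explanations.

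Durand and Hermann (2003) showed that a single literal can be inferred from the minimal models of an affine formula in polynomial time. This is also a question about matroid circuits, and it is the nearest precedent for Lemma 3.2. Wrona (2019) studied minimal inference over finite domains. Growing a matroid component with oracle calls, as in Lemma 4.10, follows an idea of Coullard and Hellerstein (1996). The operation $\ominus$ below is a local version of the subtraction terms of Ursini (1994).

## 2 Preliminaries

### 2.1 Computational Complexity

Hardness refers to polynomial-time many-one reductions. DP is the class of intersections of an NP language and a coNP language. *Monotone SAT* is satisfiability of CNF formulas in which each clause is entirely positive or entirely negative. It is NP-complete (Gold 1978).

### 2.2 Restrictions of Constraint Languages

Let $D$ be a finite set with a distinguished element 1. A *language* $\Gamma$ is a finite set of relations on $D$. A *$\Gamma$-formula* is a conjunction of atoms over $\Gamma$, and $\mathrm{SAT}(\Gamma)$ is the satisfiability problem for such formulas. We write $\Gamma_a=\Gamma\cup\{\{a\}\}$.

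A relation is *pp-definable* if it can be defined from $\Gamma$ and equality by conjunction and existential quantification. These relations form the *co-clone* $\langle\Gamma\rangle$. A *polymorphism* is an operation that preserves every relation of $\Gamma$ when applied coordinatewise. The language is *1-valid* if each of its relations contains $(1,\dots,1)$. It is a *core* if each unary polymorphism is a bijection. We use three standard results.

- A non-empty relation is pp-definable if and only if all polymorphisms preserve it (Geiger 1968).
- $\mathrm{SAT}(\Gamma)$ is in P or NP-complete (Bulatov 2017; Zhuk 2020).
- For a core $\Gamma$, the problem $\mathrm{SAT}(\Gamma\cup\{\{d\}:d\in D\})$ reduces to $\mathrm{SAT}(\Gamma)$ (Bulatov et al. 2005).

We need the following Boolean co-clones.

| Co-clone | Relations |
|---|---|
| $\mathsf{IE}_2$, $\mathsf{IV}_2$, $\mathsf{ID}_2$ | Horn, dual Horn, 2-CNF |
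| $\mathsf{IL}_2$, $\mathsf{IL}_1$, $\mathsf{IL}$ | affine; affine and 1-valid; affine, 0-valid and 1-valid |
| $\mathsf{ID}_1$ | generated by affine equations in at most two variables |
| $\mathsf{IS}_{12}$ | generated by negative clauses and $(x)$ |
| $\mathsf{IE}$ | generated by $x\wedge y\to z$ |
| $\mathsf{II}_1$ | 1-valid |
| $\mathsf{IN}$ | 1-valid and closed under complementation |

### 2.3 Abduction

A variable $v$ is *true* in an assignment if it has value 1. Inside a formula, $v$ abbreviates $v=1$, and a set of variables stands for its conjunction.

An instance consists of a $\Gamma$-formula KB and sets $H$ and $M$ of its variables, the *hypotheses* and *manifestations*. A set $E\subseteq H$ is an *explanation* if $\mathrm{KB}\wedge E$ is satisfiable and entails $M$. The problem $\mathrm{ABD}(\Gamma)$ asks whether one exists.

> **IsFacet$(\Gamma)$ and Rel$(\Gamma)$**
>
> **Given:** An instance $(\mathrm{KB},H,M)$ and $x\in H$.
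>
> **Task:** Is $x$ in some but not all subset-minimal explanations (IsFacet)? Is it in at least one (Rel)?

A hypothesis $x$ is relevant exactly when there is an explanation $E$ such that $E\setminus\{x\}$ is not an explanation. It is a facet when, in addition, some explanation avoids it. Hence both problems are in $\Sigma_2^P$, and they are in NP if explanations can be recognised in polynomial time.

When equality is available, replacing atoms by pp-definitions preserves the explanations. Moreover, ABD then reduces to both problems: add fresh hypotheses $x,x'$, the atom $x=x'$ and the manifestation $x$ (cf. Schmidt et al. 2025, Lemma 3.12).

### 2.4 Matroids

We use the following facts (Oxley 2011). A family of non-empty, pairwise incomparable subsets of a finite set $X$ is the family of *circuits* of a matroid if and only if it satisfies *strong elimination*. This means that for members $C,C'$ and elements $h\in C\cap C'$ and $h'\in C\setminus C'$, some member contains $h'$ and lies in $(C\cup C')\setminus\{h\}$.

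Two distinct elements are in the same *component* if and only if a circuit contains both. A set $K$ is a union of components if and only if the ranks of $K$ and $X\setminus K$ sum to the rank of $X$. Components can be computed in polynomial time from the fundamental circuits of one basis.

## 3 Facets over the Boolean Domain

**Theorem 3.1.** *Let $\Gamma$ be a finite Boolean language. Then IsFacet$(\Gamma)$ and Rel$(\Gamma)$ are*

1. *in P if $\Gamma$ is contained in $\mathsf{IV}_2$, $\mathsf{IS}_{12}$, $\mathsf{ID}_1$ or $\mathsf{IL}_1$;*
2. *otherwise NP-complete if $\Gamma$ is contained in $\mathsf{IE}_2$, $\mathsf{ID}_2$ or $\mathsf{IL}_2$;*
3. *$\Sigma_2^P$-complete in all remaining cases.*

### 3.1 Computational Upper Bounds

**Lemma 3.2.** *If $\Gamma\subseteq\mathsf{IL}_1$, then both problems are in P.*

*Proof.* Substituting $v\oplus1$ for each variable $v$ turns KB into a homogeneous linear system. Regard each variable as a linear form on its solution space. A set $E\subseteq H$ is an explanation exactly when the forms in $M$ vanish wherever those in $E$ do, that is, when $E$ spans $M$.

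Reject if $H$ does not span $M$. For $m\in M$, let $N_m$ be the vector matroid on $H$ together with a separate copy of $m$. We claim that $x$ is relevant if and only if, for some $m\in M$, a circuit of $N_m$ contains both $x$ and this copy.

("⇒") A minimal explanation $E\ni x$ is linearly independent, and $E\setminus\{x\}$ fails to span some $m\in M$. The unique circuit in $E\cup\{m\}$ therefore contains $x$ and $m$.

("⇐") Given such a circuit $C$, extend $C\setminus\{m\}$ to a basis $B$ of $H$. Then $B$ is an explanation. The unique representation of $m$ over $B$ uses $x$, so $B\setminus\{x\}$ is not an explanation.

Thus it suffices to compute the components of each $N_m$. For IsFacet, we also test whether $H\setminus\{x\}$ spans $M$. ∎

### 3.2 Computational Lower Bounds

Lemma 3.14 of Schmidt et al. (2025) simulates positive unit clauses by a variable $t$ that is added to $H$ and $M$. This need not preserve facets. For $\mathrm{KB}=(x\to t)\wedge(t)$, $H=\{x\}$ and $M=\{t\}$, the only minimal explanation is $\emptyset$. After the transformation, the minimal explanations are $\{x\}$ and $\{t\}$.

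We therefore derive the affected bounds without that lemma. We use two other results from the same paper.

- **(A)** If $\Gamma$ is neither essentially negative nor essentially positive, then it can define equality without using equality atoms (their Lemma 3.13, due to Mahmood et al. 2021).
- **(B)** If $\Delta$ is 1-valid, then $\mathrm{ABD}(\Delta\cup\{(\neg x)\})$ reduces to IsFacet and to Rel over $\Delta\cup\{x\to y\}$ (their Lemma 3.15 and the proof of their Theorem 3.19).

**Lemma 3.3.** *Both problems are NP-hard if $\mathsf{IE}\subseteq\langle\Gamma\rangle$, and $\Sigma_2^P$-hard if $\mathsf{IN}\subseteq\langle\Gamma\rangle$.*

*Proof.* By (A), we may use any fixed relations of $\langle\Gamma\rangle$. The problem $\mathrm{ABD}(\Delta\cup\{(\neg x)\})$ is NP-hard for $\Delta=\{x\wedge y\to z\}$ and $\Sigma_2^P$-hard for a finite base $\Delta$ of $\mathsf{II}_1$ (Nordh and Zanuttini 2008). So (B) gives the first claim, and also $\Sigma_2^P$-hardness for a 1-valid language containing implication.

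Take an instance over the latter language. Replace each $h$ in $H$ by a fresh hypothesis $h'$, and add $h'\to h$. This only renames the explanations, and KB now has a model in which all hypotheses are false.

Next, replace every atom $R(\bar v)$ by $R'(\bar v,t)$, where $t$ is one fresh variable and
$$R'=\{(r,1):r\in R\}\cup\{(\neg r,0):r\in R\}\in\mathsf{IN}.$$
Add $t$ to $H$ and to $M$. The complement of the model above makes $t$ false and all other hypotheses true. Hence the new explanations are exactly the sets $E\cup\{t\}$ with $E$ an old explanation. ∎

**Proof of Theorem 3.1.** Item 1 follows from Lemma 3.2 and the algorithms of Schmidt et al. (2025, Lemmas 3.4–3.8 and 3.11).

In item 2, explanations can be recognised in polynomial time, so both problems are in NP. For these languages, either $\mathrm{ABD}(\Gamma)$ is NP-hard or $\mathsf{IE}\subseteq\langle\Gamma\rangle$ (Nordh and Zanuttini 2008). Hardness follows from (A) and Section 2.3 in the first case, and from Lemma 3.3 in the second.

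Every remaining co-clone in Post's lattice contains $\mathsf{IN}$, so Lemma 3.3 gives item 3. ∎

## 4 Facets over Finite Domains

From now on, $D$ is any finite domain, and **$\Gamma$ contains equality and the unary relation $\{1\}$**.

Let $\mathcal P$ be the set of operations $f(x_1,\dots,x_k,1)$ with $f$ a polymorphism. It contains all polymorphisms and the constant 1, and it is closed under composition. Each of its members maps $(1,\dots,1)$ to 1.

Call a relation *admissible* if it is pp-definable and contains $(1,\dots,1)$. Admissible relations are preserved by $\mathcal P$. The least admissible relation containing given tuples is
$$[t_1,\dots,t_k]=\{f(t_1,\dots,t_k):f\in\mathcal P\}.$$
A *rule* is an admissible relation with no tuple $(1,\dots,1,d)$ where $d\ne1$. As in a definite Horn clause, its last argument is true whenever all the others are.

**Definition 4.1.**

1. A value $a\ne1$ is *minimal* if $a\in[b]$ for all $b\in[a]\setminus\{1\}$.
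2. A pair $(c,d)$ is a *fork* for $a$ if $[(c,1,a),(1,d,a)]$ is a rule. A minimal value without forks is *prime*.
3. A pair $(c,n)$ is *detachable* if some rule contains tuples $(c,z_1,\dots,z_k,1)$ and $(n,1,\dots,1,b)$ with $b\neq1$. It is *directly detachable* if this holds with $k=0$.
4. An *obstruction* consists of detachable pairs $(c_1,n_1),(c_2,n_2)$, a value $a\neq1$, and a rule containing
$$(c_1,1,a),\quad(1,c_2,a),\quad(n_1,1,1),\quad(1,n_2,1).$$
5. A *clash* consists of directly detachable pairs $(c_1,n_1),(c_2,n_2)$ and a pp-definable relation containing $(c_1,1),(n_1,1),(1,c_2),(1,n_2)$ but not $(1,1)$.

In item 3, coordinates with equal $z_i$ can be identified, so $k\le|D|$ suffices. All five notions are therefore decidable. Note also that every $d\neq1$ is mapped to a minimal value by some unary operation in $\mathcal P$: choose $a\in[d]\setminus\{1\}$ with $[a]$ smallest.

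**Theorem 4.2.** *Let $\Gamma$ be a finite 1-valid language containing equality and $\{1\}$. If $\mathrm{SAT}(\Gamma_a)$ is NP-complete for some minimal $a$, then IsFacet$(\Gamma)$ and Rel$(\Gamma)$ are DP-hard. If $\mathrm{SAT}(\Gamma_a)$ is in P for all minimal $a$, then both problems are*

1. *in P if $\Gamma$ has no obstruction;*
2. *NP-complete if it has one.*

**Theorem 4.3.** *Let $\Gamma$ be a finite core containing equality and $\{1\}$. If $\mathrm{SAT}(\Gamma)$ is NP-complete, then IsFacet$(\Gamma)$ and Rel$(\Gamma)$ are NP-hard. If $\mathrm{SAT}(\Gamma)$ is in P, then both problems are*

1. *in P if every minimal value is prime and $\Gamma$ has no clash;*
2. *NP-complete otherwise.*

By the dichotomy for $\mathrm{SAT}$, the cases in each theorem are exhaustive. We prove the theorems through a series of lemmas.

### 4.1 Algebraic Tools

Fix a minimal value $a$. Among the unary operations in $\mathcal P$ that fix $a$, choose $e$ with smallest image. After passing to a power, $e$ is the identity on its image $U$. Note that $1,a\in U$.

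**Lemma 4.4.** *If $\pi\in\mathcal P$ is unary and $\pi(a)\ne1$, then some unary $\sigma\in\mathcal P$ with values in $U$ satisfies $\sigma(\pi(u))=u$ for all $u\in U$.*

*Proof.* Since $a$ is minimal, some $\tau\in\mathcal P$ has $\tau\pi(a)=a$. The operation $\lambda=e\tau\pi$ fixes $a$ and maps $U$ into $U$. By the choice of $e$, it permutes $U$. Take $j\geq1$ with $\lambda^j$ the identity on $U$, and put $\sigma=\lambda^{j-1}e\tau$. ∎

We call composing with $\sigma$ *normalising*. It preserves every equation of the form $f(\dots)=1$. For example, if $(c,d)$ is not a fork for $a$, then some $k\in\mathcal P$ has $k(c,1)=k(1,d)=1$ and $k(a,a)\ne1$. After normalising, $k$ has values in $U$ and
$$k(c,1)=k(1,d)=1,\qquad k(u,u)=u\quad(u\in U).\tag{1}$$

**Lemma 4.5.** *Let $a$ be prime, let $S$ be an admissible relation with coordinates named by variables, and let $W=\{s\in S:s(m)=a\}$ be non-empty. If each $h\in E$ is true in some member of $W$, then some member of $W$ is true on all of $E$.*

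*Proof.* We use induction on $|E|$, the case $|E|\le1$ being given. Take distinct $h_1,h_2\in E$ and $s_i\in W$ true on $E\setminus\{h_i\}$. Apply (1) with $c=s_1(h_1)$ and $d=s_2(h_2)$. Then $k(s_1,s_2)$ is as required. ∎

For the rest of this subsection, assume that **$\Gamma$ has no obstruction and $a$ is not prime**.

**Lemma 4.6.** *The pair $(a,a)$ is a fork for $a$.*

*Proof.* We first observe the following for all $c,d\in D$.

(†) No rule contains $(c,1,a)$, $(1,d,a)$, $(c,1,1)$ and $(1,d,1)$.

Indeed, such a rule would make $(c,c)$ and $(d,d)$ detachable, and would then form an obstruction.

Let $(c,d)$ be a fork. By applying $e$, we may assume $c,d\in U$. Put $s_1=(c,1,a)$, $s_2=(1,d,a)$ and $R=[s_1,s_2]$. By (†) and normalising, some $f\in\mathcal P$ with values in $U$ satisfies
$$f(c,1,c,1)=f(1,d,1,d)=1,\qquad f(u,u,1,1)=u\quad(u\in U).$$
The rule $R$ contains $f(s_1,s_2,s_1,s_2)=(1,1,f(a,a,a,a))$, so $f(a,a,a,a)=1$. Hence $R$ contains tuples
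$$f(s_1,s_1,s_2,s_2)=(c,d',1),\qquad f(s_2,s_2,s_1,s_1)=(c',d,1)$$
with $c',d'\in U$.

If $(a,d')$ is not a fork, then (1) for this pair gives $k(s_1,(c,d',1))=(c,1,1)\in R$. Likewise, if $(a,c')$ is not a fork, then $(1,d,1)\in R$. By (†), one of the two pairs is a fork. Starting again from that fork, we may assume $c=a$.

Suppose that $(a,a)$ is not a fork, and take $k$ from (1) for this pair. Put $\pi(x)=k(1,x)$, $d_1=\pi(d)$, $d_2=\pi(d')$ and $w=(a,d',1)\in R$. Then $R$ contains
$$k(s_1,s_2)=(1,d_1,a),\quad \pi(s_2)=(1,d_1,1),\quad k(s_1,w)=(a,d_2,1),\quad \pi(w)=(1,d_2,1).$$
By (†) for $(a,d_1)$, we have $(a,1,1)\notin R$. The first coordinates of $R$ lie in $[a]$ and $a$ is minimal, so $(v,1,1)\in R$ implies $v=1$. Consequently
$$R'(h,h',y)\;\equiv\;\exists v\,.\,R(v,h,y)\wedge R(v,h',1)$$
is a rule. Taking $v=1$ shows that it contains $(d_1,1,a)$, $(d_1,1,1)$ and $(1,d_2,1)$. Taking $v=a$ shows that it contains $(1,d_2,a)$. This contradicts (†). ∎

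Say that $n$ *cancels* $c$ if some binary $g\in\mathcal P$ with values in $U$ satisfies $g(c,n)=1$ and $g(u,1)=u$ for all $u\in U$.

**Lemma 4.7.**

1. *If $(c,n)$ is detachable, then $n$ cancels $c$.*
2. *Some binary operation $\ominus\in\mathcal P$ with values in $U$ satisfies $d\ominus d=1$ for all $d\in D$ and $u\ominus1=u$ for all $u\in U$.*

*Proof.* (1) Suppose that $n$ does not cancel $c$. By Lemma 4.4, $I=[(c,a),(n,1)]$ is then a rule. By Lemma 4.6, so is $R=[(a,1,a),(1,a,a)]$. The rule
$$\exists v_1,v_2\,.\,I(h_1,v_1)\wedge I(h_2,v_2)\wedge R(v_1,v_2,y)$$
contains $(c,1,a),(1,c,a),(n,1,1),(1,n,1)$. This is an obstruction.

(2) If $d$ did not cancel itself, then $[(d,a),(d,1)]$ would be a rule. So $(d,d)$ would be detachable, contrary to (1). Let $g_d$ witness that $d$ cancels itself.

Start with $g(x,z)=e(x)$. If $g(b,b)=d\neq1$ for some $b$, replace $g(x,z)$ by $g_d(g(x,z),g(z,z))$. This keeps $g(u,1)=u$ on $U$ and strictly enlarges the set $\{b:g(b,b)=1\}$. Repeating the step yields $\ominus$. ∎

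We will often use the following consequence.

> **Transfer.** Let $s$ and $r$ be tuples of an admissible relation, where $s$ has values in $U$. If $r(h)$ cancels $s(h)$, then the relation contains a tuple that has value $s(h)$ at $h$ and is true wherever $r$ is true.

The required tuple is $s\ominus g(s,r)$, where $g$ witnesses the cancellation.

### 4.2 Computational Upper Bounds

In Lemmas 4.8–4.11, we assume that $\Gamma$ is 1-valid and has no obstruction, and that $a$ is minimal but not prime. The set $S$ of models of KB is then admissible.

Fix a set $X$ of variables, and define the *support* of a model by $\operatorname{supp}s=\{v\in X:s(v)\ne1\}$. For $v\in\operatorname{supp}s$, call $s$ *$v$-minimal* if it has values in $U$ and no model with the same value at $v$ has strictly smaller support.

Whenever a model $w$ has $w(v)\in U\setminus\{1\}$ with $v\in X$, some $v$-minimal model has the same value at $v$ and support inside $\operatorname{supp}w$. To obtain it, minimise the support and apply $e$.

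**Lemma 4.8.** *Let $r$ be $v$-minimal and $h\in\operatorname{supp}r$.*

1. *If $s\in S$ and $r(v)$ cancels $s(v)$, then $r(h)$ cancels $s(h)$.*
2. *The model $r$ is $h$-minimal.*

*Proof.* (1) Let $g$ witness the cancellation at $v$, and put $w=g(s,r)$, so that $w(v)=1$. Let $I=[(r(v),a)]$, let $y$ be fresh, and let $\bar z$ list $X\setminus\operatorname{supp}r$. Let $L$ be the projection of the models of $\mathrm{KB}\wedge I(v,y)$ onto $(h,\bar z,y)$.

We claim that $L$ is a rule. Otherwise some model $s'$ is true on $h$ and $\bar z$, and $s'(v)=\pi(r(v))$ for a unary $\pi\in\mathcal P$ with $\pi(a)\ne1$. Take $\sigma$ from Lemma 4.4. The model $\sigma(s')$ has value $r(v)$ at $v$ and smaller support than $r$, a contradiction.

The rule $L$ contains $(w(h),w(\bar z),1)$ and $(r(h),1,\dots,1,a)$. By Lemma 4.7, $r(h)$ cancels $w(h)$, say through $g'$. Then $g'(g(x,z),z)$ witnesses that $r(h)$ cancels $s(h)$.

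(2) Otherwise there is an $h$-minimal $r'$ with $r'(h)=r(h)$ and $\operatorname{supp}r'\subsetneq\operatorname{supp}r$.

If $r'(v)=1$, then $r\ominus r'$ has value $r(v)$ at $v$ and support inside $\operatorname{supp}r\setminus\{h\}$. If $r'(v)\neq1$, then $r'(v)$ cancels $r(v)$ by (1), because every value cancels itself. Transfer then gives a model with value $r(v)$ at $v$ and support inside $\operatorname{supp}r'$. Both cases contradict the $v$-minimality of $r$. ∎

In view of (2), we call a model *elementary* if it is $v$-minimal for some $v$.

**Lemma 4.9.** *Let $m\in X$, and suppose that some model has value $a$ at $m$. There is a set $\mathcal E$ of elementary models with the following properties.*

1. *It contains all $m$-minimal models with value $a$ at $m$. It also contains every elementary $r$ such that $r(v)=s(v)\ne1$ for some $s\in\mathcal E$ and $v\in X$.*
2. *The supports of its members are the circuits of a matroid $N_X$ on $X$.*
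3. *Let $s\in\mathcal E$, $h\in\operatorname{supp}s$ and $Y\subseteq X$. Then $Y$ contains a circuit through $h$ if and only if some model with support in $Y$ has value $s(h)$ at $h$.*

*In particular, the circuits through $m$ are the minimal supports of models with value $a$ at $m$.*

*Proof.* Let $\mathcal E$ be the least set satisfying (1). Any $s,r\in\mathcal E$ are joined by a chain in $\mathcal E$ whose consecutive members share a value other than 1 at some variable of $X$. The model $s$ cancels itself at every variable. Applying Lemma 4.8 along the chain shows that
$$r(h)\text{ cancels }s(h)\quad\text{for all }r,s\in\mathcal E\text{ and }h\in\operatorname{supp}r.\tag{2}$$

Let $h\in\operatorname{supp}s\cap\operatorname{supp}r$ and $h'\in\operatorname{supp}s\setminus\operatorname{supp}r$, and let $g$ witness (2) at $h$. The model $g(s,r)$ has value $s(h')$ at $h'$. Its support lies in $(\operatorname{supp}s\cup\operatorname{supp}r)\setminus\{h\}$. An $h'$-minimal model with this value and with support inside that set belongs to $\mathcal E$. This proves strong elimination.

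If $\operatorname{supp}r\subsetneq\operatorname{supp}s$, the same construction contradicts the $h'$-minimality of $s$. So distinct supports are incomparable, and item 2 follows.

In item 3, the forward direction follows from (2) and Transfer. For the converse, pass to an $h$-minimal model, which lies in $\mathcal E$ by item 1. ∎

**Lemma 4.10.** *Suppose that $\mathrm{SAT}(\Gamma_a)$ is in P. Given $x\in X$, we can find a circuit of $N_X$ through $m$ and $x$, or determine that none exists, in polynomial time.*

*Proof.* We first show how to test whether a partial assignment with values in $U$ extends to a model. List $U$ as a tuple $\bar u$. Add variables $(p_u)_{u\in U}$, constrain them by $[\bar u]$, and require $p_a=a$. Express each condition $v=u$ by $v=p_u$.

Any extension of the partial assignment yields a solution of this $\mathrm{SAT}(\Gamma_a)$ instance. Conversely, a solution has $p_u=\pi(u)$ for some $\pi\in\mathcal P$ fixing $a$, and Lemma 4.4 turns it into an extension with values in $U$. By fixing variables one at a time, we can therefore also compute $h$-minimal models within a prescribed support.

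We now compute the component of $m$. Let $K$ be the support of an $m$-minimal model with value $a$ at $m$. For each $h\in K$, we store a member of $\mathcal E$ whose support contains $h$. By Lemma 4.9(3), we can test any set for a circuit through $h$, and find a member of $\mathcal E$ with that circuit as its support. In particular, we can compute a basis $B$ of $K$.

For each $h\in B$, look for a circuit through $h$ inside $B\cup(X\setminus K)$. Such a circuit must leave $K$. If one is found, add it to $K$ and repeat. The set $K$ always stays within the component of $m$.

If none is found, let $B'$ be a basis of $X\setminus K$. Any circuit in $B\cup B'$ would meet $B$, so $B\cup B'$ is independent. Thus $K$ is a union of components, and hence equals the component of $m$. The required circuit exists exactly when $x\in K$.

To find it, note that adding the atom $h=1$ to KB retains exactly those circuits through $m$ that avoid $h$. For each $h\in X\setminus\{m,x\}$ in turn, add this atom if a circuit through $m$ and $x$ survives. The variables left over form such a circuit. ∎

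It remains to handle several manifestations at once. Let $X=H\cup\{m\}$ and $x\in H$. Call a circuit $C$ through $m$ *good* if
$$\mathrm{KB}\wedge(H\setminus C)\wedge x\models M.$$
The next lemma shows that a circuit through $m$ and $x$ that is not good reveals hypotheses which we may safely assume.

**Lemma 4.11.** *Let $C$ be a circuit through $m$ and $x$, and let $m'\in M$. Let $P\subseteq(C\cap H)\setminus\{x\}$ be inclusion-minimal with $\mathrm{KB}\wedge(H\setminus P)\not\models m'$. If $C^*$ is a good circuit, then $P\ne\emptyset$ and $P\cap C^*=\emptyset$.*

*Proof.* Since $C^*$ is good, $(H\setminus C^*)\cup\{x\}$ is not contained in $H\setminus P$. So there is $h_1\in P\setminus C^*$.

Let $X'=X\cup\{m'\}$, and consider also the matroid $N_{X'}$ for the same $m$ and $a$. Take a model with value $a$ at $m$ and support $C$ over $X$, and pass to an $m$-minimal model $s$ over $X'$. Its support over $X'$ is a circuit $\hat C$ of $N_{X'}$. By the minimality of $C$, we have $\hat C\cap X=C$, and $s$ is elementary over $X$ as well. Obtain $\hat C^*$ from $C^*$ in the same way.

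We claim that every circuit of $N_{X'}$ through an element $h\in P$ contains $m'$. Otherwise, Lemma 4.9(3) gives a model $w$ with $w(h)=s(h)$ and $w(m')=1$. Let $r$ be a model that is true on $H\setminus P$ and has $r(m')\ne1$. By the minimality of $P$, the projection of $S$ onto $(h,\,H\setminus P,\,m')$ is a rule. The models $w$ and $r$ show that $(s(h),r(h))$ is detachable, so $r(h)$ cancels $s(h)$.

Over $X$, the support of $r$ lies in $C\setminus\{x\}$. Transfer thus gives a model with value $s(h)$ at $h$ and support in $C\setminus\{x\}$. This contradicts Lemma 4.8(2) and proves the claim.

Now suppose that $P$ meets $C^*$. By the claim, $m'\in\hat C\cap\hat C^*$. Since $h_1\in\hat C\setminus\hat C^*$, strong elimination gives a circuit through $h_1$ that avoids $m'$. This contradicts the claim. ∎

**Lemma 4.12.** *Suppose that $\Gamma$ is 1-valid and has no obstruction, and that $\mathrm{SAT}(\Gamma_a)$ is in P for all minimal $a$. Then both problems are in P.*

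*Proof.* We have $\mathrm{KB}\wedge E\not\models m$ exactly when $\mathrm{KB}\wedge E\wedge(m=a)$ is satisfiable for some minimal $a$. So entailment can be tested in polynomial time. Some explanation avoids $x$ exactly when $H\setminus\{x\}$ entails $M$, so it suffices to decide relevance.

Call $E\subseteq H$ *successful* for $(m,a)$ if $\mathrm{KB}\wedge E\wedge(m=a)$ is satisfiable and $\mathrm{KB}\wedge E\wedge x\models M$. Then $x$ is relevant exactly when a successful set exists for some $m\in M$ and some minimal $a$. We treat each pair $(m,a)$ separately, and abandon it whenever no model has value $a$ at $m$.

If $a$ is prime, then by Lemma 4.5 there is a largest $E$ meeting the first condition. We compute it by testing single hypotheses, and check whether it is successful.

If $a$ is not prime, then by Lemma 4.9 a successful set exists exactly when a good circuit does. Every good circuit contains $x$, because $m\in M$. We proceed as follows.

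1. Find a circuit $C$ through $m$ and $x$ by Lemma 4.10. If there is none, abandon the pair.
2. If $C$ is good, accept.
3. Otherwise, choose $m'\in M$ not entailed by $(H\setminus C)\cup\{x\}$, and compute $P$ as in Lemma 4.11 greedily. If $P=\emptyset$, abandon the pair.
4. Add the atoms $h=1$ for $h\in P$ to KB, remove $P$ from $H$, and return to step 1.

If $E$ is successful after step 4, then $E\cup P$ was successful before it. Conversely, if $C^*$ was good before step 4, then $P\subseteq H\setminus C^*$ by Lemma 4.11. So $H\setminus(C^*\cup P)$ is successful afterwards. Each round shrinks $H$, so there are at most $|H|$ rounds. ∎

We turn to cores, where the set $S$ of models need not be admissible. Let $S^1$ be the least admissible relation containing $S$.

> **Lifting.** For $r\in S^1$ and $t\in S$, some model agrees with $r$ wherever $t$ is true.

Indeed, $r=f(s_1,\dots,s_k,\mathbf 1)$ for a polymorphism $f$ and models $s_i$, where $\mathbf 1$ is the all-1 tuple. The required model is $f(s_1,\dots,s_k,t)$.

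**Lemma 4.13.** *Let $\Gamma$ be a core with $\mathrm{SAT}(\Gamma)$ in P. If all minimal values are prime and there is no clash, then both problems are in P.*

*Proof.* Reject if $\mathrm{KB}\wedge M$ is unsatisfiable. Remove from $H$ every $h$ for which $\mathrm{KB}\wedge M\wedge h$ is unsatisfiable, since no explanation contains it. Reject if $x$ is removed.

A *target* is a pair $(m,a)$, with $m\in M$ and $a$ minimal, such that some $r\in S^1$ has $r(m)=a$. A hypothesis $h$ *hits* the target if no such $r$ is true at $h$. By Lifting, we may replace $S^1$ by $S$ in both definitions. So targets and hits can be computed in polynomial time.

Suppose that $\mathrm{KB}\wedge M\wedge E$ is satisfiable. Then $E$ is an explanation if and only if it hits all targets. Indeed, a model that is true on $E$ but not on $M$ yields a missed target through a unary operation of $\mathcal P$. Conversely, a missed target yields such a model by Lemma 4.5 and Lifting.

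We claim that $\mathrm{KB}\wedge M\wedge E$ is satisfiable for every minimal hitting set $E$. Otherwise, let $Q\subseteq E$ be minimal with $\mathrm{KB}\wedge M\wedge Q$ unsatisfiable. By the preprocessing, $Q$ contains distinct $h_1,h_2$. For $i=1,2$, choose

- a model $t_i$ that is true on $M\cup(Q\setminus\{h_i\})$;
- a target $(m_i,a_i)$ that is hit by $h_i$ and by no other member of $E$;
- by Lemma 4.5, a tuple $r_i^\circ\in S^1$ that is true on $E\setminus\{h_i\}$ and has value $a_i$ at $m_i$;
- by Lifting, a model $r_i$ that agrees with $r_i^\circ$ wherever $t_i$ is true.

Put $c_i=t_i(h_i)$ and $n_i=r_i(h_i)$. The relation $[(c_i,1),(n_i,a_i)]$ lies in the projection of $S^1$ onto $(h_i,m_i)$, so it omits $(1,a_i)$. Since $a_i$ is minimal, it is a rule. Thus $(c_i,n_i)$ is directly detachable.

As there is no clash, some polymorphism $f$ satisfies $f(c_1,n_1,1,1)=f(1,1,c_2,n_2)=1$. The model $w=f(t_1,r_1,t_2,r_2)$ is true on $Q$, so $w(m)\ne1$ for some $m\in M$. The tuple $w^\circ=f(\mathbf 1,r_1^\circ,\mathbf 1,r_2^\circ)\in S^1$ agrees with $w$ on $M$ and is true on $E\setminus\{h_1,h_2\}$.

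Choose a unary $\pi\in\mathcal P$ such that $a=\pi(w(m))$ is minimal. Every member of $E$ is true in $\pi(w)$ or in $\pi(w^\circ)$. So $E$ misses the target $(m,a)$, and this contradiction proves the claim.

The minimal explanations are therefore exactly the minimal hitting sets. Consider, for each target, the set of hypotheses that hit it. Then $x$ is relevant if and only if it lies in an inclusion-minimal one of these sets. It is a facet if, in addition, $H\setminus\{x\}$ hits all targets. ∎

### 4.3 Computational Lower Bounds

The next three reductions start from a Monotone SAT instance $\psi$. We may assume that its clauses are non-empty and that some variable occurs with both signs. Positive clauses and their literal occurrences have *type* 1, and negative ones have type 2. A pair $(o,o')$ is *opposed* if $o$ is a positive and $o'$ a negative occurrence of the same variable.

**Lemma 4.14.** *If $\Gamma$ has an obstruction, then both problems are NP-hard.*

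*Proof.* Let $R$ be the rule of the obstruction. For $i=1,2$, let $L_i$ be a rule containing $(c_i,\bar d_i,1)$ and $(n_i,1,\dots,1,b_i)$ with $b_i\neq1$. The knowledge base consists of

- $L_i(h_o,\bar z_o,y_C)$ for each occurrence $o$ in each clause $C$ of type $i$;
- $R(h_o,h_{o'},m)$ for each opposed pair $(o,o')$.

The hypotheses are $m$ and all $h_o$ and $\bar z_o$. The manifestations are $m$ and all $y_C$. All relations used are admissible, so every set of hypotheses is consistent. The set $H\setminus\{m\}$ is an explanation. It thus suffices to show that $m$ is relevant exactly when $\psi$ is satisfiable.

("⇐") Given a satisfying assignment, let $E$ consist of $h_o$ and $\bar z_o$ for all satisfied occurrences $o$. Then $E\cup\{m\}$ entails $M$. Set $m=a$, give each falsified occurrence of type $i$ the values $(c_i,\bar d_i)$, and set the remaining hypotheses and manifestations to 1. This satisfies all atoms, so $E$ does not entail $m$.

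("⇒") Suppose that $E\cup\{m\}$ is an explanation and $E$ is not. Then $E$ does not entail $m$, so it contains no opposed pair $h_o,h_{o'}$.

Suppose that some clause $C$, of type $i$, has no occurrence $o$ with $h_o\in E$. Set $y_C=b_i$ and $h_o=n_i$ for all $o$ in $C$, and set the remaining hypotheses and manifestations to 1. No opposed pair lies within $C$, so this satisfies all atoms. It is true on $E\cup\{m\}$ but not at $y_C$, a contradiction. Hence $E$ selects a literal in every clause without conflicts, and $\psi$ is satisfiable. ∎

**Lemma 4.15.** *If $\Gamma$ has a clash, then both problems are NP-hard.*

*Proof.* We reduce to ABD. Let $R$ be the relation of the clash, and let $L_i$ be a rule containing $(c_i,1)$ and $(n_i,b_i)$ with $b_i\ne1$. Use $L_i(h_o,y_C)$ for each occurrence $o$ in a clause $C$ of type $i$, and $R(h_o,h_{o'})$ for each opposed pair. The $h_o$ are the hypotheses and the $y_C$ are the manifestations.

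Each truth assignment $\alpha$ gives a model $t_\alpha$. In it, falsified occurrences of type $i$ have value $c_i$, while satisfied occurrences and all $y_C$ have value 1. If $\alpha$ satisfies $\psi$, then the satisfied occurrences form an explanation.

Conversely, an explanation $E$ contains no opposed pair. So some $\alpha$ satisfies all occurrences in $E$. Suppose that $\alpha$ falsifies a clause $C$ of type $i$. In $t_\alpha$, change the occurrences of $C$ to $n_i$ and $y_C$ to $b_i$. The result is a model that is true on $E$ but not on $M$, a contradiction. ∎

The next lemma extends the hardness of affine abduction with constants (Nordh and Zanuttini 2008).

**Lemma 4.16.** *If $\Gamma$ is a core and some minimal value $a$ is not prime, then both problems are NP-hard.*

*Proof.* By Lemma 4.14, we may assume that there is no obstruction. By Lemmas 4.6 and 4.7, $R=[(a,1,a),(1,a,a)]$ is a rule and $\ominus$ exists. The rule contains $(a,1,a)\ominus(1,a,a)=(a,\nu,1)$, where $\nu=1\ominus a$.

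Moreover, $(d,1,1)\in R$ implies $d=1$. Otherwise $(a,1,1)\in R$ by the minimality of $a$, and then $(a,1,a)\ominus(a,1,1)=(1,1,a)\in R$.

Let $Y$ be the set of images of $a$ under unary polymorphisms. It is pp-definable. It omits 1, because these polymorphisms are bijections that fix 1.

We reduce to ABD. The knowledge base consists of $Y(p)$, the atoms $R(h_v,h_{\neg v},p)$ for all variables $v$ of $\psi$, and the atoms $R(h_\ell,z_{C,\ell},y_C)$ for all clauses $C$ and literals $\ell\in C$. The $h_\ell$ and $z_{C,\ell}$ are the hypotheses, and the $y_C$ are the manifestations.

Each truth assignment $\alpha$ gives a model $t_\alpha$ with $p=a$ and all $y_C=1$. In it, $(h_\ell,z_{C,\ell})$ is $(1,1)$ for satisfied literals and $(a,\nu)$ for falsified ones. If $\alpha$ satisfies $\psi$, then the hypotheses true in $t_\alpha$ form an explanation.

Conversely, let $E$ be an explanation, and let $t$ be a model true on $E\cup M$. If $z_{C,\ell}\in E$, then $t(h_\ell)=1$. As $t(p)\ne1$, this cannot happen for two complementary literals. It remains to show that each clause $C$ has a literal with $z_{C,\ell}\in E$.

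Suppose not. Choose $\alpha$ satisfying all literals of $C$. Obtain a model $s$ from $t_\alpha$ by changing $y_C$ and all $z_{C,\ell}$ to $a$. Then $s\ominus t_\alpha\in S^1$ is true on $E$ and has value $a$ at $y_C$. Lifting with $t$ gives a model with the same two properties, a contradiction. ∎

**Lemma 4.17.** *If $\Gamma$ is 1-valid and $\mathrm{SAT}(\Gamma_a)$ is NP-complete for a minimal $a$, then both problems are DP-hard.*

*Proof.* Let $\varphi_1,\varphi_2$ be $\Gamma_a$-formulas on disjoint variables. In $\varphi_i$, replace each atom $v=a$ by $v=m_i$ for a fresh variable $m_i$, and add the constraint $m_i\in[a]$. Since $a$ is minimal, the resulting formula entails $m_i$ exactly when $\varphi_i$ is unsatisfiable.

Conjoin both formulas with $x=m_1$ for a fresh $x$. Let $H=\{x,m_1\}$ and $M=\{m_1,m_2\}$. Then $x$ is relevant exactly when $\varphi_1$ is satisfiable and $\varphi_2$ is not, and in that case it is a facet. ∎

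**Proof of Theorem 4.2.** Lemma 4.17 gives DP-hardness. If all $\mathrm{SAT}(\Gamma_a)$ with $a$ minimal are in P, then explanations can be recognised in polynomial time, as at the start of the proof of Lemma 4.12. Both problems are then in NP, and Lemmas 4.12 and 4.14 give the two cases. ∎

**Proof of Theorem 4.3.** Taking $H=M=\emptyset$ reduces $\mathrm{SAT}(\Gamma)$ to $\mathrm{ABD}(\Gamma)$, which gives the first claim. If $\mathrm{SAT}(\Gamma)$ is in P, it remains so with all constants, so both problems are in NP. Lemma 4.13 gives item 1, and Lemmas 4.15 and 4.16 give item 2. ∎

Two examples show behaviour that does not occur over the Boolean domain.

**Example 4.18.** Let $D$ be a cyclic group of order $q$ with generator $\gamma$ and identity 1. Let $\Gamma$ consist of $xy=z$, equality and $\{1\}$. If $q$ is prime, the proof of Lemma 3.2 puts both problems in P.

If $q=kl$ with $k,l>1$, they are NP-complete. The rule $hz=y$ contains $(\gamma,\gamma^{-1},1)$ and $(\gamma^l,1,\gamma^l)$, so $(\gamma,\gamma^l)$ is detachable. The rule $(h_1h_2)^k=y$ then gives an obstruction with $a=\gamma^k$.

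**Example 4.19.** DP-hardness in Theorem 4.2 is tight for some languages. Let $D=\{1,2,3,4\}$, and let $\Gamma$ consist of equality, $\{1\}$ and
$$\{(1,1)\}\cup\{(u,v):u,v\in\{2,3,4\},\ u\ne v\}.$$
The value 2 is minimal and $\mathrm{SAT}(\Gamma_2)$ encodes 3-colouring, so IsFacet$(\Gamma)$ is DP-hard.

In any model, each connected component of KB is either entirely true or has no true variable. Call a component *open* if the latter is possible, which is an NP property. Then $x$ is a facet exactly when two conditions hold. First, its component is open and contains a manifestation and a second hypothesis. Second, no component with a manifestation but no hypothesis is open. The first condition is in NP and the second in coNP, so the problem is DP-complete.

## 5 Conclusion

Facets and relevance are now classified for all finite Boolean languages. Over arbitrary finite domains, with equality and the constant 1 available, we have located the border of tractability for 1-valid languages and for cores. The affine algorithm turns out to be a case of a general phenomenon: in a 1-valid language without obstructions, every non-prime minimal value gives rise to a matroid.

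**The remaining languages.** Over three or more values, a language containing $\{1\}$ may be neither 1-valid nor a core. Lemmas 4.14 and 4.15 still apply to such languages, but we have no matching algorithm.

**Higher levels.** When the underlying satisfiability problem is NP-complete, our finite-domain theorems give only lower bounds. Theorem 3.1 and Example 4.19 show that both $\Sigma_2^P$-complete and DP-complete cases occur. Determining all possible levels remains open.
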